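# Limits on the Number of Resamples for Validity of Learned Bootstrap Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A confidence region whose shape is learned from $B$ bootstrap replicates can carry the nominal bootstrap probability and still miss the parameter. This note determines when that becomes possible for the mean of $n$ i.i.d. $p$-vectors with squared Mahalanobis norm $O(p)$, under the Gaussian multiplier bootstrap or Efron's bootstrap smoothed at a fixed bandwidth. For $B\ge\log^2n$, the threshold is $Bp\asymp n$ for rectangles, up to logarithmic factors, and $Bp^2\asymp n$ for half-spaces. Below it, bootstrap probability and coverage agree asymptotically for every learning rule. Above it, some split conformal rules undercover, and their coverage can be arbitrarily small if $p\to\infty$.

## 1 Deficiency of Content Guarantees

Let $X_1,\dots,X_n\in\mathbb R^p$, $n\ge3$, be i.i.d. with mean $\mu$ and invertible covariance $\Sigma$. Assume that
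$$(X_1-\mu)^\top\Sigma^{-1}(X_1-\mu)\le\kappa p\quad\text{almost surely}.\tag{1}$$
This holds with bounded $\kappa$ if the coordinates are bounded and the eigenvalues of $\Sigma$ are bounded below. Write $T=\sqrt n(\bar X-\mu)$, and let $\widehat\Sigma$ be the sample covariance with divisor $n$. Given the data, generate independent replicates
$$Y_b=\sqrt{1-\eta^2}\,\sqrt n(\bar X^{(b)}-\bar X)+\eta N_b,\qquad b=0,1,\dots,B,\tag{2}$$
where $\bar X^{(b)}$ is the mean of a resample drawn with replacement and $N_b\sim N(0,\widehat\Sigma)$ is independent of that resample. The choice $\eta=1$ is the Gaussian multiplier bootstrap and $\eta=0$ is Efron's bootstrap. Intermediate values give the variance-preserving smoothed bootstrap (Silverman and Young, 1987).

A *learned region* is a measurable set $\widehat R\subseteq\mathbb R^p$ computed from $Y=(Y_1,\dots,Y_B)$ and, possibly, independent randomization. Its confidence set is $\{\theta:\sqrt n(\bar X-\theta)\in\widehat R\}$. Two probabilities are attached to it:
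$$\mathrm{content}(\widehat R)=\mathbb P(Y_0\in\widehat R),\qquad \mathrm{coverage}(\widehat R)=\mathbb P(T\in\widehat R).$$

Kuchibhotla (n.d.) pointed out that bootstrap consistency theorems do not control the content of a region fitted to finitely many replicates. The usual remedy, uniform convergence, needs $B\gg p$ for rectangles. He showed that conformal prediction gives content at least $1-\alpha$ for every $B$ and $p$, and strengthened this to a high-probability statement. Combined with bootstrap consistency over a class containing $\widehat R$ (Chernozhukov et al., 2017), this gives
$$\int_{\widehat R}dP\ge1-\alpha-o_p(1)\tag{3}$$
with high probability, where $P$ is the law of $T$.

One step is still missing. The left side of (3) is the chance that an *independent copy* of $T$ falls in $\widehat R$, whereas $T$ and $\widehat R$ come from the same data.

This difficulty is well understood when the replicates only set the cutoff of a statistic chosen beforehand. Validity with finitely many replicates in that setting goes back to Hall (1986) and is developed by Paul and Kuchibhotla (2026). Related relaxations of exchangeability are studied by Barber and Ramdas (2026) and Huang (2026). We know of no earlier result giving the range of $(n,p,B)$ in which the statistic itself may be learned from the replicates.

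**A Motivating Example.** Let $\zeta$ equal $2$ with probability $1/5$ and $-1/2$ otherwise. Then
$$\mathbb E\zeta=0,\qquad \zeta^2=1+\gamma\zeta,\qquad \gamma=\mathbb E\zeta^3=3/2.\tag{4}$$
For $p=1$ and $X_i$ distributed as $\zeta$, the bootstrap variance is $1+\gamma T/\sqrt n-T^2/n$. Let $\alpha<1/2$ and let $z$ be the standard normal $(1-\alpha)$-quantile. Report $(-\infty,z]$ when the bootstrap variance exceeds one, and $[-z,\infty)$ otherwise. The content tends to $1-\alpha$, but the coverage tends to $1-2\alpha$.

This rule uses the exact bootstrap law. From $B$ replicates the variance is known only to within $B^{-1/2}$, while the signal has size $n^{-1/2}$. Monte Carlo error therefore protects the inference, as added noise does in selective inference (Tian and Taylor, 2018) and adaptive data analysis (Dwork et al., 2015). *How many replicates can a rule be given before content stops implying coverage?*

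## 2 A Solution based on Decoupling

We show that, jointly with the replicates, $T$ is close to one further replicate. Below, $c,C>0$ are universal constants, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_r$ is the $L^r$ norm. For $r\ge2$ and $\eta\in(0,1]$, define
$$\varepsilon_r=\frac r{\eta^2}\sqrt{\frac{\kappa p\,(B+r^2\log^2n)}n}.$$

**Theorem 1.** *Assume (1), $\eta\in(0,1]$, $r\ge2$ and $\varepsilon_r\le c$. There is a coupling of $T$, $Y_0$, $Y$ and a vector $G$ such that*

1. *the pairs $(T,Y)$ and $(Y_0,Y)$ have the laws defined in Section 1;*
2. *$G\sim N(0,\Sigma)$ is independent of $Y$;*
3. *for every $a\in\mathbb R^p$,*
$$\|a^\top(T-G)\|_r+\|a^\top(Y_0-G)\|_r\le C\varepsilon_r\sqrt{a^\top\Sigma a}.$$

*Proof.* See Appendix A. □

For fixed $\kappa,\eta$ and $B\ge\log^2n$, the $L^2$ bound has order $\sqrt{Bp/n}$. Theorem 3(c) shows that this order is optimal. For $B=0$, summing over coordinates recovers, up to logarithms, the Wasserstein rate $p/\sqrt n$ of Zhai (2018) and Eldan et al. (2020).

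The proof transports $T$ along a Gaussian interpolation and bounds the velocity by hypercontractivity, following Ledoux et al. (2015) and Bonis (2020). What is new is that the transport holds all the replicates fixed. Its cost is controlled by a leave-one-out representation in which each observation affects the replicates only through a small, mean-zero shift.

Write $\varepsilon_*=\varepsilon_{2\log n}$, $\sigma_j^2=\Sigma_{jj}$, and $\Delta=|\mathrm{coverage}(\widehat R)-\mathrm{content}(\widehat R)|$.

**Theorem 2.** *Assume (1) and $\eta\in(0,1]$, and let $\widehat R$ be any learned region.*

*(a) If $\widehat R=\{x:a^\top x\in\widehat I\}$ for a fixed $a\ne0$ and a learned interval $\widehat I$, then $\Delta\le C\varepsilon_2^{2/3}$.*

*(b) If $\widehat R$ is a rectangle, then $\Delta\le C\varepsilon_*\sqrt{\log(2p)}$.*

*(c) If $\widehat R$ is a half-space, then $\Delta\le C(p\varepsilon_2^2)^{1/3}$.*

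*(d) Whatever the shape of $\widehat R$, if $\varepsilon_*\le c$, then*
$$\mathbb P\Big(T\in\widehat R+C\varepsilon_*\prod_{j=1}^p[-\sigma_j,\sigma_j]\Big)\ge\mathrm{content}(\widehat R)-\frac2n.$$
*Also, with no condition on $\varepsilon_*$, for every $\delta\in(0,1]$,*
$$\mathbb P\big(T\in\widehat R+\{x:x^\top\Sigma^{-1}x\le\delta^2\}\big)\ge\mathrm{content}(\widehat R)-Cp\varepsilon_2^2/\delta^2.$$

*Proof.* See Appendix B. □

The theorem asks for no continuity, stability or complexity bound on the learning rule. Part (b) gives a coverage guarantee for the prepivoted conformal rectangle of Kuchibhotla (n.d.) under (2) with $\eta>0$, since coordinatewise normalization leaves that confidence set unchanged. Part (d) covers his unions and votes of any number of conformal regions, after a small enlargement. In both cases $B$ counts the replicates from all runs.

Bounds based on total variation or mutual information, such as those of Russo and Zou (2020), cannot give part (b). Theorem 3(b) shows that $(T,Y)$ and $(Y_0,Y)$ can be far apart in total variation once $Bp^2\gg n$. Rectangles remain valid for nearly $p$ times as many replicates.

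Some smoothing of Efron's bootstrap is necessary in Theorem 1. Take $p=1$ and $\eta=0$. Let $X_1$ be uniform on $n^3$ nearly equispaced points of $[0,1]$ that are linearly independent over $\mathbb Q$. With probability tending to one the observations are distinct, and each replicate then reveals every observation that it does not use exactly once. So $\lceil3\log n\rceil$ replicates determine $T$ with probability tending to one.

## 3 Concrete Failures of Conformal Prediction

We now show that the two thresholds are attained. Fix $\alpha\in(0,1/2)$ and let $B\ge2/\alpha$. The split conformal method (Papadopoulos et al., 2002) proceeds as follows.

1. Learn a score $f:\mathbb R^p\to\mathbb R$ from the first $B_1=\lfloor B/2\rfloor$ replicates.
2. Let $\widehat q$ be the $\lceil(1-\alpha)(B_2+1)\rceil$-th smallest score among the other $B_2=B-B_1$ replicates.
3. Report $\widehat R=\{x:f(x)\le\widehat q\}$.

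The content is at least $1-\alpha$ for every data distribution. We pair two scores with two distributions. In both distributions, unused coordinates are independent random signs, $\mu=0$, $\Sigma=I$, and (1) holds with $\kappa=4$.

**Pooled Variances.** Fix $k\le p$ and put $d=\lfloor p/k\rfloor$. Let $X_1$ contain $k$ independent blocks, each distributed as $\zeta(1,w_2,\dots,w_d)$, where the $w_j$ are random signs independent of each other and of $\zeta$. Let $j(l)$ be the first coordinate of block $l$. Define
$$\widehat T_l=\frac{\sqrt n}\gamma\Bigg(\frac1{B_1d}\sum_{b\le B_1}\ \sum_{j\in\text{block }l}Y_{bj}^2-1\Bigg).\tag{5}$$
Choose $\hat l$ to maximize $|\widehat T_l|$, and use the score $f(x)=\operatorname{sign}(\widehat T_{\hat l})\,x_{j(\hat l)}$. The resulting region is a rectangle with one finite side.

**Learned Directions.** Put $m=\min\{p,\lfloor n^{2/3}\rfloor\}$ and $B'=\min\{B_1,\lceil n/m\rceil\}$. Let the first $m$ coordinates of $X_1$ be $\sqrt m\,\zeta e_\omega$, where $\omega$ is uniform on $\{1,\dots,m\}$ and independent of $\zeta$. Set $M_j=\sum_{b\le B'}(Y_{bj}^2-1)$ for $j\le m$, and $M_j=0$ otherwise. Use $f(x)=M^\top x/|M|$, with any unit direction if $M=0$. The resulting region is a half-space.

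**Theorem 3.** *Let $\eta\in[0,1]$ be arbitrary. In (a) and (b), $n\to\infty$, and $p,B,\eta$ may depend on $n$.*

*(a) If $k$ is fixed, $p\ge k$, $B\to\infty$ and $Bp/n\to\infty$, then the pooled-variance rectangle has coverage tending to $(1-2\alpha)^k$.*

*(b) If $p\to\infty$ and $Bp^2/n\to\infty$, then the learned half-space has coverage tending to zero, even after enlargement by a Euclidean ball of any fixed radius.*

*(c) For the pooled-variance distribution with $k=1$, and all $p,B\ge1$, every coupling with properties 1 and 2 of Theorem 1 satisfies*
$$\min\{\|T_1-Y_{0,1}\|_2,\ \|T_1-G_1\|_2\}\ge c\min\{1,\sqrt{Bp/n}\}.$$

*Proof.* See Appendix C. □

For bounded $p$, part (a) with $k=1$ supplies the failure for half-spaces. For fixed $\kappa\ge4$ and fixed $\eta>0$, the results combine as follows.

| Learned region | $\Delta\to0$ for every rule if | Some split conformal rule undercovers if |
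|---|---|---|
| Interval for a fixed linear functional | $p(B+\log^2n)=o(n)$ | $B\to\infty$ and $Bp/n\to\infty$ |
| Rectangle | $p(B+\log^4n)\log^3n=o(n)$ | $B\to\infty$ and $Bp/n\to\infty$ |
| Half-space | $p^2(B+\log^2n)=o(n)$ | $Bp^2/n\to\infty$ |

Kuchibhotla asked whether one can avoid using more than $n$ replicates. For a guarantee that holds for all learning rules, one must avoid it, already when $p=1$. The uniform convergence requirement $B\gg p$ is compatible with $Bp\ll n$ only when $p\ll\sqrt n$. Conformal calibration extends the valid range for rectangles to $p$ nearly as large as $n$.

It cannot go further without a restriction on the rule. Take $p=n$ and let $B\to\infty$ arbitrarily slowly. In Theorem 3(a), the coordinates are bounded, the bootstrap is consistent over rectangles, and (3) holds. Yet the limiting coverage is arbitrarily small for large $k$.

Theorem 3 concerns worst-case rules. It does not decide whether a particular rule, such as the prepivoted one, is valid for $p\gtrsim n$. We also leave open the exact logarithmic factor for rectangles and the optimal dependence on $\eta$.

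## References

Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition.

Barber, R. F. and Ramdas, A. (2026). Monte Carlo testing: non-asymptotic guarantees without joint exchangeability. *arXiv:2607.23010*.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields*, 178.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, 45.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. In *STOC*.

Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 48.

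Hall, P. (1986). On the number of bootstrap simulations required to construct a confidence interval. *Ann. Statist.*, 14.

Huang, K. H. (2026). Data augmented bootstrap: unifying confidence interval construction by approximate invariance. *arXiv:2606.09049*.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kuchibhotla, A. K. (n.d.). Conformal prediction for validity of resampling inference. Preliminary note, University of Pennsylvania.

Ledoux, M., Nourdin, I., and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.*, 25.

Papadopoulos, H., Proedrou, K., Vovk, V., and Gammerman, A. (2002). Inductive confidence machines for regression. In *ECML*.

Paul, M. and Kuchibhotla, A. K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. *arXiv:2604.15229*.

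Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22.

Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inform. Theory*, 66.

Silverman, B. W. and Young, G. A. (1987). The bootstrap: to smooth or not to smooth? *Biometrika*, 74.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.*, 46.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12.

Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields*, 170.

# APPENDIX

## A Proof of Theorem 1

We use three published results.

- **Hypercontractivity** (Janson, 1997, Theorem 5.10). If $F$ lies in the $k$-th Gaussian chaos and $r\ge2$, then $\|F\|_r\le(r-1)^{k/2}\|F\|_2$.

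- **Concentration** (Tropp, 2012; Pinelis, 1994). Let $x_1,\dots,x_m\in\mathbb R^p$ be i.i.d. with $|x_1|^2\le K$, $K\ge1$, and $\|\mathbb Ex_1x_1^\top\|_{\rm op}\le2$. For $0<u\le1$, the empirical second-moment matrix differs from its mean by more than $u$ in operator norm with probability at most $2pe^{-cmu^2/K}$. If $\mathbb Ex_1=0$, then $\mathbb P(|\bar x|>u)\le2e^{-mu^2/(2K)}$.

- **Superposition** (Ambrosio et al., 2008, Theorem 8.2.1). Suppose a weakly continuous curve of probability measures $(\nu_\theta)$ on a Euclidean space solves $\partial_\theta\nu_\theta+\operatorname{div}(v_\theta\nu_\theta)=0$, with $\iint|v_\theta|^2d\nu_\theta\,d\theta<\infty$. Then there is a random absolutely continuous path with $\xi_\theta\sim\nu_\theta$ for every $\theta$ and $\dot\xi_\theta=v_\theta(\xi_\theta)$ for almost every $\theta$.

The next lemma says that a small shift hidden in Gaussian noise reveals little beyond its linear part. Its second-moment calculation is familiar from detection theory (Ingster and Suslina, 2003).

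**Lemma 1.** *Let $U$ be real and square integrable with $\mathbb EU=0$. Let $D$ be a random vector with $|D|\le\delta$ and $\mathbb EDD^\top\preceq\lambda^2I$. Let $Z$ be standard normal and independent of $(U,D)$. If $r\ge2$ and $r\delta^2\le1$, then*
$$\big\|\mathbb E[\,U-\mathbb E(UD)^\top Z\mid D+Z\,]\big\|_r\le Cr\delta\lambda\|U\|_2.$$

*Proof.* Centering $D$ changes neither side, so assume $\mathbb ED=0$ and $|D|\le2\delta$. Put $h=\mathbb E(UD)$ and $e_d(z)=\exp(d^\top z-|d|^2/2)$. The conditional expectation is $\Psi/L$ evaluated at $D+Z$, where
$$L(z)=\mathbb E\,e_D(z),\qquad \Psi(z)=\mathbb E\big[(U-h^\top(z-D))e_D(z)\big].$$
Here $L$ is the density of $D+Z$ relative to the standard normal law. Jensen's inequality gives $L\ge e^{-2\delta^2}$. Hence the required norm is
$$\big(\mathbb E|\Psi(Z)|^rL(Z)^{1-r}\big)^{1/r}\le e\,\|\Psi(Z)\|_r.$$

Expand $e_d=\sum_k\langle d^{\otimes k},H_k\rangle/k!$ in Hermite tensors. Since $h^\top(z-d)e_d(z)=h^\top\nabla_de_d(z)$, we obtain $\Psi=\sum_k\langle m_k,H_k\rangle/k!$ with
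$$m_k=\mathbb E[UD^{\otimes k}]-k\operatorname{Sym}\big(h\otimes\mathbb ED^{\otimes(k-1)}\big).$$
Both $m_0$ and $m_1$ vanish. For $k\ge2$, take an independent copy $(U',D')$ and use $|UU'|\le(U^2+U'^2)/2$:
$$\big|\mathbb E[UD^{\otimes k}]\big|^2=\mathbb E[UU'(D^\top D')^k]\le(2\delta)^{2k-4}\,\mathbb E[U^2(D^\top D')^2]\le(2\delta)^{2k-2}\lambda^2\|U\|_2^2.$$
Also $|h|\le\lambda\|U\|_2$. Thus $|m_k|\le(k+1)(2\delta)^{k-1}\lambda\|U\|_2$. Since $\|\langle m_k,H_k(Z)\rangle\|_2=\sqrt{k!}\,|m_k|$, hypercontractivity gives
$$\|\Psi(Z)\|_r\le\lambda\|U\|_2\sum_{k\ge2}\frac{(k+1)r^{k/2}(2\delta)^{k-1}}{\sqrt{k!}}\le Cr\delta\lambda\|U\|_2.\qquad\square$$

By affine equivariance, assume $\mu=0$, $\Sigma=I$ and $|a|=1$. Write
$$K=\kappa p,\qquad s=r\log n,\qquad \widetilde B=B+s^2.$$
Then $|X_i|^2\le K$. The hypothesis $\varepsilon_r\le c$ implies $p,B\le n$ and $n/K\ge s^2/c^2$.

Let $G\sim N(0,I)$ be independent of everything else, and define
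$$T_\theta=T\cos\theta+G\sin\theta,\qquad \theta_0\le\theta\le\pi/2,\qquad \theta_0=C_0\sqrt{rK/n}.$$
We choose the constant $C_0$ large and then $c$ small, so that $\theta_0\le1$.

**Step 1: Isolating one observation.** Fix $i$. Generate the resamples from independent indices $I_{bk}$, uniform on $\{1,\dots,n\}\setminus\{i\}$, and independent $J_{bk}\sim\mathrm{Bernoulli}(1/n)$. The $k$-th draw of resample $b$ is $X_i$ if $J_{bk}=1$, and $X_{I_{bk}}$ otherwise. Let $\mathcal F$ be generated by the other observations and all the $I_{bk}$. Direct calculation gives
$$\sqrt n(\bar X^{(b)}-\bar X)=\frac{(1-\frac1n)\sum_kX_{I_{bk}}-\sum_{k\ne i}X_k}{\sqrt n}+\frac1{\sqrt n}\sum_k\Big(J_{bk}-\frac1n\Big)(X_i-X_{I_{bk}}).$$
The first term is $\mathcal F$-measurable.

Let $\bar X_{-i}$ be the mean of the other observations. Then
$$\widehat\Sigma=S+\frac{n-1}{n^2}(X_i-\bar X_{-i})(X_i-\bar X_{-i})^\top,\qquad S=\frac1n\sum_{k\ne i}(X_k-\bar X_{-i})(X_k-\bar X_{-i})^\top.$$
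We may therefore take
$$N_b=S^{1/2}Z_b+\frac{\sqrt{n-1}}n\,g_b(X_i-\bar X_{-i}),$$
with independent standard normal vectors $Z_b$ and scalars $g_b$.

Let $\mathcal E\in\mathcal F$ be the event that
$$S\succeq I/2,\qquad |\bar X_{-i}|\le1,\qquad S_b^*:=\frac1n\sum_kX_{I_{bk}}X_{I_{bk}}^\top\preceq3I\quad\text{for }1\le b\le B.$$
Apply concentration to the other observations, and then conditionally to each resample. This gives $\mathbb P(\mathcal E^c)\le C(B+1)pe^{-c'n/K}\le e^{-2s}$, where $c'$ is universal.

On $\mathcal E$, given $\mathcal F$, observing $(T_\theta,Y)$ is equivalent to observing $D+Z$. Here $Z=(G,Z_1,\dots,Z_B)$ and $D=(D_0,\dots,D_B)$, with $D_0=X_i\cot\theta/\sqrt n$ and
$$D_b=\frac{S^{-1/2}}\eta\Bigg[\sqrt{\frac{1-\eta^2}n}\sum_k\Big(J_{bk}-\frac1n\Big)(X_i-X_{I_{bk}})+\frac{\eta\sqrt{n-1}}n\,g_b(X_i-\bar X_{-i})\Bigg].$$
Given $\mathcal F$ and $X_i$, the vectors $D_1,\dots,D_B$ are independent with mean zero. Thus $\mathbb E[DD^\top\mid\mathcal F]$ is block diagonal. Its first block is $n^{-1}\cot^2\theta\,I$. Each other block has operator norm at most
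$$\frac2{\eta^2n}\big\|2I+S_b^*+\bar X_{-i}\bar X_{-i}^\top\big\|_{\rm op}\le\frac{12}{\eta^2n}.\tag{6}$$

Put $V_b=1+\sum_kJ_{bk}+|g_b|$. Then $|D_b|^2\le8KV_b^2/(\eta^2n)$ and $\mathbb Ee^{2V_b}\le C$. In particular, $\mathbb P(\max_bV_b>4s)\le CBe^{-8s}$. Moreover,
$$\mathbb E\exp\Big(\frac{V_b^2\mathbb 1\{V_b\le4s\}}{4s}\Big)\le1+\frac{\mathbb E[V_b^2e^{V_b}]}{4s}\le e^{C/(4s)}.$$
By Chernoff's bound, the event $\Omega=\{\sum_bV_b^2\le C\widetilde B\}$ has $\mathbb P(\Omega^c)\le e^{-2s}$ for a suitable $C$. This event is independent of $(\mathcal F,X_i,Z)$.

**Step 2: Bounding a conditional mean.** Define
$$A_i=\frac{a^\top X_i}{\sqrt n}-\frac{\cot\theta}n\,a^\top G,\qquad\text{so that}\qquad\sum_{i=1}^nA_i=a^\top(T-G\cot\theta).$$
On $\mathcal E$, apply Lemma 1 conditionally on $\mathcal F$ and $\Omega$, with $U=a^\top X_i/\sqrt n$. We have $\|U\|_2=n^{-1/2}$. Since $\mathbb P(\Omega)\ge1/2$, we may take
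$$\delta^2=\frac{CK}n\Big(\frac{\widetilde B}{\eta^2}+\cot^2\theta\Big),\qquad \lambda^2=\frac Cn\Big(\frac1{\eta^2}+\cot^2\theta\Big).$$
The choices of $C_0$ and $c$ ensure $r\delta^2\le1$.

The first block of $\mathbb E[UD\mid\mathcal F,\Omega]$ is $a\cot\theta/n$. Call the vector of remaining blocks $h'$. It would vanish without the conditioning on $\Omega$. So Cauchy–Schwarz and (6) give
$$|h'|\le2\|U\mathbb 1_{\Omega^c}\|_2\sqrt{12/(\eta^2n)}\le7e^{-s}/(\eta n).$$
Thus $A_i$ differs from the variable in Lemma 1 by $h'^\top(Z_1,\dots,Z_B)$, whose $L^r$ norm is at most $\sqrt r|h'|\le C\varepsilon_r/n$.

The event $(\mathcal E\cap\Omega)^c$ is independent of $A_i$, and $\|A_i\|_r\le2\sqrt{K/n}$. Its contribution to the $L^r$ norm is therefore at most $2\sqrt{K/n}\,(2e^{-2s})^{1/r}\le C\varepsilon_r/n$.

Conditioning on less can only reduce an $L^r$ norm. Consequently,
$$\big\|\mathbb E[A_i\mid Y,T_\theta]\big\|_r\le\frac{Cr}n\sqrt{\frac Kn}\Big(\frac{\sqrt{\widetilde B}}\eta+\cot\theta\Big)\Big(\frac1\eta+\cot\theta\Big)+\frac{C\varepsilon_r}n.\tag{7}$$
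The left side depends only on the joint law of the data, $Y$ and $G$. So (7) holds for every $i$, although the construction in Step 1 depends on $i$.

**Step 3: Transport with the replicates fixed.** Let
$$v_\theta(Y,T_\theta)=\mathbb E[\dot T_\theta\mid Y,T_\theta]=-\sin\theta\;\mathbb E[T-G\cot\theta\mid Y,T_\theta].$$
Differentiating the expectation of a smooth test function shows that the law of $(Y,T_\theta)$ solves the continuity equation with velocity $(0,v_\theta)$. This velocity is square integrable because $\dot T_\theta$ is. Summing (7) over $i$ gives
$$\|a^\top v_\theta\|_r\le C\varepsilon_r+\frac{Cr\sqrt{K/n}}{\sin\theta}.$$

By superposition, there is a random path with a constant $Y$-component that joins a copy of $(Y,T_{\theta_0})$ to a copy of $(Y,G)$. Minkowski's inequality bounds the $L^r$ norm of its displacement in direction $a$ by
$$\int_{\theta_0}^{\pi/2}\|a^\top v_\theta\|_r\,d\theta\le C\varepsilon_r+Cr\sqrt{K/n}\,\log n\le C\varepsilon_r.$$
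The path does not depend on $a$.

Bernstein's inequality gives $\|a^\top T\|_r\le C\sqrt r$, since $rK\le n$. Hence $\|a^\top(T-T_{\theta_0})\|_r\le C\theta_0\sqrt r\le C\varepsilon_r$. Glue $(Y,T,T_{\theta_0})$ to the path along $(Y,T_{\theta_0})$, and rename the endpoint $G$. This produces $(T,Y,G)$ with $G$ independent of $Y$ and $\|a^\top(T-G)\|_r\le C\varepsilon_r$.

**Step 4: The further replicate.** By concentration, outside an event of probability $e^{-2s}$,
$$\|\widehat\Sigma-I\|_{\rm op}\le C\sqrt{Ks/n}\le1/2.\tag{8}$$
On (8), the empirical distribution satisfies (1) with $8\kappa$ in place of $\kappa$. Apply Steps 1 and 2 to it conditionally on the data, with $B=0$ and $\eta=1$. In Step 3, use the data as the constant component of the path. This couples $\sqrt n(\bar X^{(0)}-\bar X)$ with a vector $N'$ that is conditionally $N(0,\widehat\Sigma)$, with error at most $C\varepsilon_r$ in $L^r$ in each unit direction.

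Take $N_0$ conditionally independent of this pair. On (8), put
$$G'=\widehat\Sigma^{-1/2}\big(\sqrt{1-\eta^2}\,N'+\eta N_0\big).$$
Off (8), let $G'$ be an independent standard normal vector. Perform this construction independently of $Y$ given the data. Then $G'\sim N(0,I)$ is independent of the data and $Y$.

On (8), the error $a^\top(Y_0-G')$ has $L^r$ norm at most
$$C\varepsilon_r+\sqrt r\,\|\widehat\Sigma^{1/2}-I\|_{\rm op}\le C\varepsilon_r.$$
Off (8), its conditional $L^r$ norm is at most $C\sqrt{rK}$ by Hoeffding's inequality. That event contributes at most $C\sqrt{rK}\,n^{-2}\le C\varepsilon_r$.

Finally, $(Y,G')$ and $(Y,G)$ have the same law. Gluing the two couplings along this pair proves the theorem. □

## B Proof of Theorem 2

Any auxiliary randomization can be added to the coupling independently, so $G$ is independent of $\widehat R$. We may assume that the relevant $\varepsilon_r$ is at most $c$. Otherwise the asserted bound is trivial for large $C$.

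Take $r=2\log n$. Markov's inequality and a union bound over $p\le n$ coordinates show that, with probability at least $1-2/n$,
$$\max_j\frac{|T_j-G_j|+|Y_{0,j}-G_j|}{\sigma_j}\le C\varepsilon_*.\tag{9}$$
This gives the first assertion of (d).

Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) states that moving each face of a rectangle by at most $\delta\sigma_j$ changes its $N(0,\Sigma)$ probability by at most $C\delta\sqrt{\log(2p)}$. Apply it conditionally on $\widehat R$. Together with (9), it places both content and coverage within $C\varepsilon_*\sqrt{\log(2p)}+2/n$ of $\mathbb P(G\in\widehat R)$. This proves (b).

Now take $r=2$. Summing Theorem 1 over an orthonormal basis gives
$$\mathbb E|\Sigma^{-1/2}(T-G)|^2+\mathbb E|\Sigma^{-1/2}(Y_0-G)|^2\le Cp\varepsilon_2^2.$$
Markov's inequality yields the second assertion of (d).

For a half-space, $G$ lies within Mahalanobis distance $\delta$ of the boundary with conditional probability at most $\delta$. Hence $\Delta\le C(\delta+p\varepsilon_2^2/\delta^2)$, and optimizing over $\delta$ proves (c). The same argument in the single direction $a$ has no factor $p$ and proves (a). □

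## C Proof of Theorem 3

Write $\mathbb E^*$ and $\mathrm{Var}^*$ for moments given the data, and $\widetilde X_i=X_i-\bar X$. For every symmetric matrix $\Lambda$ that is a function of the data,
$$\mathrm{Var}^*(Y_1^\top\Lambda Y_1)\le2\operatorname{tr}\{(\Lambda\widehat\Sigma)^2\}+\frac1{n^2}\sum_{i=1}^n(\widetilde X_i^\top\Lambda\widetilde X_i)^2.\tag{10}$$
Indeed, $Y_1$ has conditional mean zero and covariance $\widehat\Sigma$, so the variance is the first term plus a fourth-cumulant term. The latter equals $(1-\eta^2)^2/n$ times the corresponding cumulant of one centered resampled observation, and is at most the second term.

**Part (a).** Let $T^{(l)}$ and $\widehat\Sigma_l$ be the restrictions of $T$ and $\widehat\Sigma$ to block $l$. By (4),
$$\mathbb E^*\widehat T_l=T_{j(l)}-\frac{|T^{(l)}|^2}{\gamma d\sqrt n}.\tag{11}$$
The last term has $L^2$ norm at most $C/\sqrt n$.

The coordinates are bounded by $2$, and $\widehat\Sigma_l$ is dominated by the uncentered second-moment matrix of the block. Hence $\mathbb E\operatorname{tr}(\widehat\Sigma_l^2)\le d+16d^2/n$. Applying (10) with $\Lambda$ equal to $1/d$ times the projection on the block gives
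$$\mathbb E\,\mathrm{Var}^*(\widehat T_l)\le C\Big(\frac n{B_1d}+\frac1{B_1}\Big).\tag{12}$$
Under the hypotheses of (a), $\widehat T_l-T_{j(l)}\to0$ in probability for each $l$. Thus $f(T)=\max_l|T_{j(l)}|+o_p(1)$, and the variables $T_{j(l)}$ converge jointly to independent standard normals.

Given the data and the training replicates, the calibration scores are i.i.d. Each is one of the $2k$ signed coordinates $\pm Y_{b,j(l)}$. Their conditional laws converge in probability to $N(0,1)$, by the univariate Berry–Esseen theorem and $\widehat\Sigma_{j(l)j(l)}\to1$. Since $B_2\to\infty$, $\widehat q$ converges in probability to the normal quantile $z$. The coverage therefore tends to $\mathbb P(|N(0,1)|\le z)^k=(1-2\alpha)^k$.

**Part (b).** Restrict all vectors to their first $m$ coordinates. The definitions imply
$$m\to\infty,\qquad m\le n^{2/3},\qquad B'\le2n/m,\qquad B'm^2/n\to\infty.$$
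Concentration gives $\widehat\Sigma\preceq2I$ with probability tending to one. Also $\mathbb ET_j^4\le3+16m/n\le C$, so
$$|T|^2,\ \sum_j|T_j|^3,\ \sum_jT_j^4=O_p(m),\qquad \max_j|T_j|=O_p(m^{1/4}).$$

Let $Q_i=(X_{ij}^2-1)_{j\le m}$ and $W=n^{-1/2}\sum_iQ_i$. Then $\mathbb EQ_i=0$, $\mathbb E|Q_i|^2\le16m^2$, and
$$\widehat\Sigma_{jj}-1=W_j/\sqrt n-T_j^2/n.$$
Expand $T^\top W=n^{-1}\sum_{i,i'}X_i^\top Q_{i'}$. The diagonal terms are $X_i^\top Q_i=m^{3/2}\zeta_i^3-\sqrt m\,\zeta_i$, so their average is $\gamma m^{3/2}(1+o_p(1))$. The off-diagonal part has mean zero and variance at most $2\mathbb E|Q_1|^2\le32m^2$. Hence
$$\mathbb E^*[T^\top M]=B'\sum_jT_j(\widehat\Sigma_{jj}-1)=\frac{\gamma B'm^{3/2}}{\sqrt n}(1+o_p(1)).$$

Use (10) with $\Lambda=\operatorname{diag}(T)$ and $|\widetilde X_i|^2\le16m$. With probability tending to one,
$$\mathrm{Var}^*(T^\top M)\le B'\Big(8|T|^2+\frac{256m^2\max_jT_j^2}n\Big)=O_p(B'm).$$
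Using (10) with $\Lambda=e_je_j^\top$ and summing over $j$ similarly gives
$$\mathbb E^*|M|^2\le B'\Big(8m+\frac{256m^2}n\Big)+B'^2\sum_j(\widehat\Sigma_{jj}-1)^2=O_p\Big(B'm+\frac{B'^2m^2}n\Big)=O_p(B'm).$$
The conditional mean of $T^\top M$ exceeds $\sqrt{B'm}$ by a factor of order $m\sqrt{B'/n}\to\infty$. Therefore $f(T)=T^\top M/|M|\to\infty$ in probability.

On $\{\widehat\Sigma\preceq2I\}$, each calibration score has conditional mean zero and variance at most $2$. At least $\lfloor\alpha(B_2+1)\rfloor\ge\alpha B_2/2$ of these scores are greater than or equal to $\widehat q$. Chebyshev's and Markov's inequalities give
$$\mathbb P(\widehat q>t)\le\frac4{\alpha t^2}+o(1)\qquad\text{for every }t>0.$$
Thus $\mathbb P(f(T)\le\widehat q+\delta)\to0$ for every fixed $\delta$.

**Part (c).** Take $k=1$ and $d=p$, and compute $\widehat T_1$ in (5) from all $B$ replicates. By (11) and (12),
$$\mathbb E\widehat T_1^2\le C\{1+n/(Bp)\}.$$
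Since $\mathbb E[T_1T_j^2]=\gamma/\sqrt n$ for every $j$, equation (11) also gives $\mathbb E[T_1\widehat T_1]=1-1/n$.

On the other hand, $\mathbb E[Y_{0,1}\widehat T_1]=\mathbb E[G_1\widehat T_1]=0$. Each of these three expectations is determined by a pair law that the coupling preserves. Cauchy–Schwarz now yields
$$1-\frac1n\le\|\widehat T_1\|_2\,\min\{\|T_1-Y_{0,1}\|_2,\ \|T_1-G_1\|_2\},$$
which proves the claim. □
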